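# Causal Gene Hunting with Knockoffs in Unobserved Mixtures of Randomly Mating Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A genetic variant may predict a trait only because both vary with ancestry. In this paper, we show that such false discoveries can be controlled in a random sample of unrelated individuals, without estimating their ancestry. We assume that the two haplotypes of a person are i.i.d. given an unobserved stratum, and that the strata depart from a working hidden Markov model (HMM) through interactions of known short range. The number of strata, their allele frequencies and their influence on the trait are unrestricted. We use knockoffs to measure the confounding, and obtain finite-sample bounds on the false discovery proportion for hypotheses that condition on the stratum.

We then determine the price of this protection for a linear Gaussian trait with bounded genetic variance and $s_0\le n$ effects of size $\beta_0$, in a homogeneous population described by a uniformly mixing HMM with non-degenerate emissions. If $ns_0\beta_0^4\to0$, every procedure with false discovery rate at most $q$ over our class makes a discovery with probability at most $2q+o(1)$. If $ns_0\beta_0^4\to\infty$, our procedure confirms any sufficiently accurate list of candidates using a vanishing fraction of the $n$ subjects, while guarding against all departures of a fixed range.

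## 1 Introduction

### 1.1 The need for protection against population structure

A genome-wide association study (GWAS) looks for the single-nucleotide polymorphisms (SNPs) that influence a trait. Its subjects come from groups that differ in allele frequencies, and also in diet, climate and income. Any SNP whose frequency follows these differences is associated with the trait, whether or not it has a biological role.

Sesia, Sabatti and Candès [1] constructed exact knockoffs for HMMs and used them to control the false discovery rate (FDR) in GWAS. Their genotype model describes a single randomly mating population. In their analysis of a birth cohort, stratification is handled outside the theory, by regressing the traits on five principal components [4]. This leaves open whether the remaining structure could account for the findings. Conditioning on the rest of the genome helps when it reveals the ancestry [2], but Section 5 exhibits populations in which it does not.

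Studies of parents and children avoid the difficulty [5, 6], although they are much harder to assemble. We therefore ask what can be guaranteed from unrelated individuals when there is no model for the distribution of ancestry.

### 1.2 The assumptions of our approach

Some restriction is necessary: if the confounder could be the genotype itself, it would explain every association. Our restriction comes from a feature of the model in [1], where a genotype is the sum of two i.i.d. haplotypes. We require this only *within strata*, which are unobserved and may form a continuum of any dimension.

Each person then carries two independent draws from his or her stratum. A confounder that shifts one haplotype must shift the other, so it leaves an observable correlation between them. A causal effect on the trait leaves no such correlation.

We also need control of linkage disequilibrium. We let it vary freely across strata within windows of a given length, and assume a known bound on the departure from a working HMM at longer range. The working HMM need not be correct for any stratum.

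### 1.3 Our contributions

Under these assumptions, we obtain the following results.

1. **An observable bound on confounding.** Correlations among the differences between haplotypes and their knockoffs limit the total association that null SNPs can have with any trait (Theorem 1).
2. **Finite-sample error control.** Given candidate SNPs chosen on separate data, we bound the number of nulls in all subsets of them simultaneously (Theorem 2). We do not assume a low-dimensional confounder, sparse effects, or any model for the trait.
3. **A sharp threshold.** Consider a linear Gaussian trait with $s_0\le n$ effects of equal size and bounded genetic variance, in a homogeneous population following a uniformly mixing HMM with non-degenerate emissions. The effect size at which causal variants can be certified has order $(ns_0)^{-1/4}$ (Theorems 3 and 4, Corollary 1). Equivalently, the heritability must exceed $\sqrt{s_0/n}$ in order.
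4. **A separation between error rates.** In the same setting, control of the family-wise error rate requires effects of order at least $n^{-1/4}$, however many there are (Theorem 4). A polygenic list can thus be certified as mostly causal when no single member can be.

### 1.4 Related works

Knockoffs for random covariates were introduced in [3]. They were adapted to structured populations in [7], with guarantees that rely on the accuracy of an ancestry-aware haplotype model. The test in [8] allows general structure, but requires good estimates of individual-specific allele frequencies. The robustness bound in [9] is informative when the conditional Kullback–Leibler error per subject is small compared with $1/n$, and [10] removes unknown parameters by conditioning. The hypotheses in [9, 10] do not condition on a hidden confounder. Those of the Digital Twin Test [6] do, but it needs parental haplotypes.

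The proposal to infer a confounder from many causes [11] does not identify their effects in general [12]. Identification is possible with auxiliary variables or a majority of null effects, under further conditions [13]. The closest precedent for our approach is [14], which bounds the confounding bias when the conditional law of the confounder is identified, as in a Gaussian factor model. We obtain a bound of this kind without identifying the confounder, and turn it into finite-sample error control with a matching lower bound.

Several ingredients are classical. That stratification correlates the two alleles of a person is the Wahlund effect [15], which also enters genomic control [16]. Correlations between polygenic scores on different chromosomes are used in [17] to detect assortative mating. Simultaneous bounds on false discoveries are developed in [18]. Our lower bound uses the second-moment method, as in the detection of a spiked covariance [19].

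## 2 Controlled variable selection in a stratified population

### 2.1 Problem statement

A subject has a stratum $U$, two haplotypes $H^a,H^b\in\{0,1\}^p$, a genotype $X=H^a+H^b$ and a trait $Y$. We observe $n$ i.i.d. copies of $(H^a,H^b,Y)$. The law of $U$ and the law of $Y$ given $(U,H^a,H^b)$ are arbitrary. Random mating within strata means that

$$H^a,H^b\mid U\ \overset{\text{i.i.d.}}{\sim}\ P_U, \tag{1}$$

where $P_U$ is an unknown, strictly positive probability mass function.

We call SNP $j$ *null*, and write $j\in\mathcal H_0$, if

$$Y\ \perp\!\!\!\perp\ (H^a_j,H^b_j)\ \mid\ (U,H^a_{-j},H^b_{-j}). \tag{2}$$

If $Y$ is generated as a function of the haplotypes, the stratum and independent noise, every SNP that does not enter this function is null. This is the sense in which our discoveries are causal. The false discovery proportion of a set $R$ is $\mathrm{FDP}(R)=|R\cap\mathcal H_0|/\max(|R|,1)$, and the FDR is its expectation.

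### 2.2 Modeling the strata

Fix a strictly positive working HMM $P_0$ for one haplotype, and set $g_U=\log(P_U/P_0)$. Let $\partial_jg(h)$ be the value of $g$ with $h_j$ set to $1$ minus its value with $h_j$ set to $0$. Define the symmetric array

$$J_{jk}(U)=\max_h|\partial_j\partial_kg_U(h)|.$$

For an integer $m\ge0$ and $\epsilon\ge0$, the class $\mathcal P(m,\epsilon)$ consists of all populations that satisfy (1) and, almost surely,

$$\sum_{k:\,|k-j|>m}J_{jk}(U)\le\epsilon\qquad\text{for every }j. \tag{3}$$

Condition (3) places no limit on $\partial_jg_U$, and hence none on the strength of the confounding. Three examples show its scope.

**Arbitrary allele frequencies.** The class $\mathcal P(0,0)$ contains the laws

$$P_U(h)\propto P_0(h)\,e^{\eta(U)^\top h}, \tag{4}$$

for any function $\eta$. Every vector of allele frequencies in $(0,1)^p$ arises in this way. Here the law of the haplotypes given $(X,U)$ does not depend on $U$. Consequently, unphased genotypes suffice when $Y$ depends on the haplotypes only through $X$. One samples the phase under $P_0$ by a forward-backward pass, and the result has the same joint law with $(U,Y)$ as the true haplotypes.

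**Arbitrary local linkage disequilibrium.** Multiplying $P_0$ by any positive, stratum-specific functions of $m+1$ consecutive alleles gives a member of $\mathcal P(m,0)$. If $P_0$ is a Markov chain of order $m$, this includes all mixtures of positive Markov chains of that order.

**A different HMM in each stratum.** For $\Delta>0$, call an HMM *$\Delta$-mixing* if its emission and transition probabilities are positive and every transition matrix satisfies

$$Q(k|l)\,Q(k'|l')\le e^{\Delta}\,Q(k'|l)\,Q(k|l')\qquad\text{for all states }k,k',l,l'.$$

The fastPHASE model [23] used in [1] has this property when its jump rates and motif weights are bounded below. Write $\tau=\tanh(\Delta/4)<1$. The following result is proved in Appendix A.

**Proposition 1 (Mixtures of HMMs).** *If (1) holds and $P_0$ and all the $P_U$ are $\Delta$-mixing HMMs, with any finite numbers of states, then the population belongs to $\mathcal P(m,\epsilon_m)$ for every $m$, where $\epsilon_m=4\Delta\tau^m/(1-\tau)$.*

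### 2.3 Knockoff haplotypes

Algorithm 3 of [1] samples a latent path given a haplotype, draws a knockoff of that path, and emits new alleles from it. By Theorem 1 of [1], if $H\sim P_0$, the joint law $\pi_0$ of $H$ and the output $\tilde H$ is invariant under swapping $H_j$ with $\tilde H_j$, for every $j$.

We apply this algorithm under $P_0$ to each haplotype separately, without looking at $Y$. Set

$$D^c=H^c-\tilde H^c\quad(c\in\{a,b\}),\qquad D=\tfrac12(D^a+D^b).$$

For a fixed function $\psi$ with values in $[-1,1]$, our measure of association is

$$\mu_j=\mathbb E[\psi(Y)D_j].$$

It vanishes at null SNPs if $P_U=P_0$. In a stratified population the knockoffs are no longer exchangeable, and we must determine how large $\mu_j$ can become.

## 3 Measuring confounding with knockoffs

Let $\mathcal F^c_j$ be generated by $U$, all the unordered pairs $\{H^{c'}_k,\tilde H^{c'}_k\}$, and all the $D^{c'}_k$ with $(c',k)\ne(c,j)$. It determines the haplotypes and their knockoffs up to the sign of $D^c_j$. Define

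$$\delta^c_j=|D^c_j|\tanh\!\big(\tfrac12\partial_jg_U(H^c)\big),\qquad \delta=\tfrac12(\delta^a+\delta^b).$$

The next calculation is the one in Lemma 1 of [9], carried out within a stratum.

**Lemma 1.** *Under (1), $\mathbb E[D^c_j\mid\mathcal F^c_j]=\delta^c_j$. If $j$ is null, then $\mu_j=\mathbb E[\psi(Y)\delta_j]$.*

*Proof.* Given $U$, the pairs $(H^c,\tilde H^c)$ are i.i.d. with mass function $e^{g_U(h)}\pi_0(h,\tilde h)$. Since $\pi_0$ is swap invariant, the conditional odds of $D^c_j=1$ against $D^c_j=-1$ are $\exp\{\partial_jg_U(H^c)\}$. This gives the first claim. If $j$ is null, the conditional mean of $\psi(Y)$ given $U$, the haplotypes and the knockoffs is a function of $(U,H^a_{-j},H^b_{-j})$. It is therefore $\mathcal F^c_j$-measurable, and the second claim follows. ∎

To see how this will be used, consider first model (4), in which $\delta^c_j=|D^c_j|\tanh(\eta_j(U)/2)$.

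1. The sign of $\delta^a_j$ is constant within a stratum, so $\mathbb E[|\delta^a_j|\mid U]=|\mathbb E[D^a_j\mid U]|$.
2. The two haplotypes are i.i.d. given $U$, so $\mathbb E[D^a_jD^b_j]=\mathbb E\big[(\mathbb E[D^a_j\mid U])^2\big]$. Hence a null SNP obeys $\mu_j^2\le\mathbb E[D^a_jD^b_j]$.
3. For $j\ne k$, applying Lemma 1 twice gives $\mathbb E[D_jD_k]=\mathbb E[\delta_j\delta_k]$. The knockoffs have removed all correlation due to linkage, and what remains is due to structure.

The bound in the second step can be estimated with error $n^{-1/2}$, which certifies a single association larger than $n^{-1/4}$. Its sum over $s$ SNPs has error only $\sqrt{s/n}$, which suggests the rate $(ns)^{-1/4}$ for a list.

In general, we must also match the flanking alleles $N^c_j=(H^c_k)_{0<|k-j|\le m}$. Set $w=2m+1$ and

$$G_j=D^a_jD^b_j\,\mathbf 1\{N^a_j=N^b_j\},\qquad F_j=\mathbb E[G_j],\qquad \Gamma_{jk}=\mathbb E[D_jD_k]\,\mathbf 1\{|j-k|>m\}.$$

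These quantities can be estimated without knowing $U$ or $Y$. Below, $\|\cdot\|$ is the Euclidean or operator norm.

**Theorem 1 (Observable bounds on confounding).** *Let the population belong to $\mathcal P(m,\epsilon)$. Then $F_j\ge0$ for all $j$, and every null SNP satisfies*

$$|\mu_j|\le2^m\sqrt{F_j}+\epsilon/2. \tag{5}$$

*Moreover, every unit vector $v$ supported on $\mathcal H_0$ satisfies*

$$(v^\top\mu)^2\le v^\top\Gamma v+w2^m\Big(\sum_jv_j^2F_j\Big)^{1/2}+w\epsilon. \tag{6}$$

*Proof.* For each of the at most $4^m$ flanking patterns $\nu$, let

$$z_\nu=\mathbb E[D^a_j\mathbf 1\{N^a_j=\nu\}\mid U]=\mathbb E[\delta^a_j\mathbf 1\{N^a_j=\nu\}\mid U].$$

The equality holds because $N^a_j$ is $\mathcal F^a_j$-measurable. By (1), $F_j=\mathbb E\sum_\nu z_\nu^2\ge0$.

By (3), the function $\tanh(\partial_jg_U/2)$ varies by at most $\epsilon/2$ over haplotypes with pattern $\nu$. On that set it either keeps one sign or is at most $\epsilon/2$ in absolute value. Therefore

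$$\mathbb E[|\delta^a_j|\mid U]\le\sum_\nu|z_\nu|+\frac\epsilon2\le2^m\Big(\sum_\nu z_\nu^2\Big)^{1/2}+\frac\epsilon2.$$

The same holds for $\delta_j^b$, so Jensen's inequality gives

$$\mathbb E|\delta_j|\le2^m\sqrt{F_j}+\epsilon/2. \tag{7}$$

Together with Lemma 1, this proves (5).

Let $\Lambda=\mathbb E[\delta\delta^\top]$. By Lemma 1, $(v^\top\mu)^2=(\mathbb E[\psi(Y)\,v^\top\delta])^2\le v^\top\Lambda v$. Split $\Lambda=\Lambda^{\rm near}+\Lambda^{\rm far}$ according to whether $|j-k|\le m$ or not. The inequality $2|xy|\le x^2+y^2$ gives, for every vector $v$,

$$|v^\top\Lambda^{\rm near}v|\le w\sum_jv_j^2\Lambda_{jj}. \tag{8}$$

Now take $|j-k|>m$. On different haplotypes, two applications of Lemma 1 give $\mathbb E[D^a_jD^b_k]=\mathbb E[\delta^a_j\delta^b_k]$. On the same haplotype, one application gives $\mathbb E[D^c_jD^c_k]=\mathbb E[\delta^c_jD^c_k]$. Flipping the sign of $D^c_k$ changes $\delta^c_j$ by at most $J_{jk}/2$. Thus $\delta^c_j=x+yD^c_k$, where $x,y$ are $\mathcal F^c_k$-measurable and $|y|\le J_{jk}/4$. It follows that

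$$\big|\mathbb E[\delta^c_j(D^c_k-\delta^c_k)]\big|=\big|\mathbb E[y\operatorname{Var}(D^c_k\mid\mathcal F^c_k)]\big|\le\mathbb E[J_{jk}]/4.$$

Averaging over the four pairs of haplotypes yields $|\Lambda_{jk}-\Gamma_{jk}|\le\mathbb E[J_{jk}]/8$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$\|\Lambda^{\rm far}-\Gamma\|\le\epsilon/8. \tag{9}$$

Since $\Lambda_{jj}\le\mathbb E|\delta_j|$, inequalities (7)–(9) and the concavity of the square root prove (6). ∎

The two bounds are complementary. Inequality (5) will give the optimal rate. In (6), neither $\epsilon$ nor the $F_j$ accumulate over SNPs, so it tolerates much larger errors in the working model.

## 4 Certifying a list of discoveries

### 4.1 A finite-sample procedure

Let $A$ be a set of $s\ge1$ candidate SNPs, for instance those selected by the method of [1] on other subjects. In this section all vectors and matrices are restricted to $A$, while $|j-k|$ still refers to the original positions.

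We may also supply a matrix $V\in\mathbb R^{s\times d}$ of suspected directions of structure, such as principal component loadings. Let $\Pi$ be the projection onto the orthogonal complement of its columns. The choice $d=0$, with $\Pi=I$, is allowed. The inputs $A,V,\psi,P_0$ are treated as fixed, so they may be learned from an independent sample.

> **Algorithm 1: Certified selection.** The inputs also include $m$, $\epsilon$, levels $q,\alpha\in(0,1)$, and $n\ge2$ subjects.
>
> 1. **Sample** knockoffs of both haplotypes of each subject under $P_0$.
> 2. **Compute** the sample means $\hat\mu$, $\hat\Sigma$, $\hat F_j$ of $\psi(Y)D$, $DD^\top$, $G_j$, and the unbiased sample variance $\hat\sigma^2$ of $\sum_{j\in A}G_j$. Obtain $\hat\Gamma$ from $\hat\Sigma$ by setting the entries with $|j-k|\le m$ to zero.
> 3. **Set** $t=\sqrt{2\log(6/\alpha)/n}$ and
> $$r_1=2t\sqrt s+\tfrac12\epsilon\sqrt s+2^m\Big(\sum_{j\in A}\hat F_j+t\hat\sigma+5st^2\Big)_+^{1/2},$$
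> $$r_2=2t\sqrt s+\Big[\|\Pi\hat\Gamma\Pi\|+t\sqrt{s\|\Pi\hat\Sigma\Pi\|}+st^2+w(t+\epsilon)+w2^m\big(\max_{j\in A}\hat F_j+t\big)_+^{1/2}\Big]^{1/2}.$$
> 4. **Call** $N\subseteq A$ *compatible* if $\|\hat\mu_N\|\le r_1$ and $\min_{x\in\mathbb R^d}\|(\hat\mu-Vx)_N\|\le r_2$. Let $B(R)$ be the largest size of a compatible subset of $R$.
> 5. **Return** a largest set $\hat S\subseteq A$ with $B(\hat S)\le q|\hat S|$.

For $d=0$, the last two steps only require sorting the $|\hat\mu_j|$ and taking partial sums. For $d\ge1$ they involve trimmed least squares, and we make no claim about their computational cost. The next result establishes the validity of the procedure.

**Theorem 2 (Finite-sample control).** *For every population in $\mathcal P(m,\epsilon)$ and all fixed inputs,*

$$\mathbb P\big[\,|R\cap\mathcal H_0|\le B(R)\ \text{ for all }R\subseteq A\,\big]\ge1-\alpha.$$

*In particular, $\mathbb P[\mathrm{FDP}(\hat S)>q]\le\alpha$ and $\mathrm{FDR}\le q+\alpha$.*

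*Proof.* Subsets of compatible sets are compatible. It therefore suffices to show that the non-random set $N=A\cap\mathcal H_0$ is compatible with probability at least $1-\alpha$. Put $\ell=\log(6/\alpha)=nt^2/2$.

We have $\mathbb E\|\hat\mu-\mu\|\le\sqrt{s/n}\le t\sqrt s$, and changing one subject alters this norm by at most $2\sqrt s/n$. By McDiarmid's inequality, except with probability $e^{-\ell}$,

$$\|\hat\mu-\mu\|\le2t\sqrt s. \tag{10}$$

*The first radius.* Theorem 4 of [20] states that for i.i.d. variables in $[0,1]$ with unbiased sample variance $V_n$, the mean exceeds the sample mean by more than $\sqrt{2V_n\ell/n}+7\ell/(3(n-1))$ with probability at most $2e^{-\ell}$. We apply it, after rescaling, to $\sum_{j\in A}G_j\in[-s,s]$. Outside the exceptional event,

$$\sum_{j\in A}F_j\le\sum_{j\in A}\hat F_j+t\hat\sigma+5st^2.$$

By (5) and $F_j\ge0$, we have $\|\mu_N\|\le2^m(\sum_{j\in A}F_j)^{1/2}+\epsilon\sqrt s/2$. With (10), this gives $\|\hat\mu_N\|\le r_1$.

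*The second radius.* Let $e$ be the least-squares residual of $\mu_N$ on the submatrix of $V$ with rows in $N$, extended by zeros. If $e=0$, then (10) suffices. Otherwise put $v=e/\|e\|$. This is a non-random unit vector supported on $N$, with $\Pi v=v$ and $v^\top\mu=\|e\|$. We need concentration only in this one direction.

Write $v^\top\Gamma v=\mathbb E[Z]-\mathbb E[Z']$, where

$$Z=(v^\top D)^2\in[0,s],\qquad Z'=\sum_{|j-k|\le m}v_jv_kD_jD_k\in[-w,w].$$

With bars denoting sample means, each of the following fails with probability at most $e^{-\ell}$:

$$\mathbb E[Z]\le\bar Z+t\sqrt{\mathbb E[Z^2]},\qquad \bar Z'\le\mathbb E[Z']+wt,\qquad \sum_jv_j^2F_j\le\sum_jv_j^2\hat F_j+t.$$

The first follows from a Chernoff bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The other two are Hoeffding's inequality. Since $\mathbb E[Z^2]\le s\,\mathbb E[Z]$, the first implies $\mathbb E[Z]\le\bar Z+t\sqrt{s\bar Z}+st^2$. Hence

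$$v^\top\Gamma v\le\|\Pi\hat\Gamma\Pi\|+t\sqrt{s\|\Pi\hat\Sigma\Pi\|}+st^2+wt.$$

By (6), $\|e\|^2$ is at most the bracket in the definition of $r_2$, and (10) gives the second compatibility condition. The failure probabilities add up to $6e^{-\ell}=\alpha$. ∎

### 4.2 Power

Theorem 2 holds however poor the working model is, but power depends on the structure that it leaves unexplained. We measure this by

$$\rho_j=\mathbb E[(\delta^a_j)^2],\qquad\lambda=\|\Pi\Lambda\Pi\|.$$

Both vanish if $P_U=P_0$. The proof of the following theorem is in Appendix B.

**Theorem 3 (Size of the bound).** *Fix $m$ and $\alpha$, and let the population belong to $\mathcal P(m,\epsilon)$. There are random variables $\xi_1,\xi_2\geq0$ such that, for all $R\subseteq A$ and $\omega>0$,*

$$B(R)\le\#\{j\in R:|\mu_j|<\omega\}+\xi_1/\omega^2,$$

$$B(R)\le\max_{x\in\mathbb R^d}\#\{j\in R:|\mu_j-(Vx)_j|<\omega\}+\xi_2/\omega^2,$$

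*and the following statements hold.*

*(a) If $\epsilon=0$, $s\le n$ and $\sum_{j\in A}\rho_j\le1$, then for a constant $C$ depending only on $m$ and $\alpha$,*

$$\mathbb E[\xi_1]\le C\Big(\sum_{j\in A}\rho_j+\sqrt{s/n}\Big).$$

*(b) Along any sequence of problems in which $s\log(2s)/n\to0$ and $\epsilon,\lambda$ are bounded,*

$$\xi_2\le\lambda+2w\Big(\epsilon+2^m\max_{j\in A}\sqrt{\rho_j}\Big)+o_P(1).$$

Thus, when $d=0$, a list whose associations are at least $\omega$ is confirmed once $qs\omega^2$ exceeds $\xi_1$ or $\xi_2$. If $s\omega^2$ is bounded below, part (b) asks only that $\lambda$, $\epsilon$ and the $\rho_j$ be small constants. They need not shrink with $n$.

## 5 The price of unobserved structure

We now ask whether another method could certify smaller effects. Our benchmark $\mathbb P_\beta$ is a homogeneous population with a linear trait:

$$H^a,H^b\overset{\text{i.i.d.}}{\sim}P_0,\qquad Y\mid H^a,H^b\sim\mathcal N(\beta^\top X,1).$$

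It has no confounding, but the statistician does not know this and must control errors over the whole class.

### 5.1 A lower bound for all procedures

The following result concerns $\mathcal P(0,0)$, and so it applies to every class $\mathcal P(m,\epsilon)$. Procedures may be randomized, and may be designed with knowledge of $P_0$ and $\beta$.

**Theorem 4 (Limits of certification).** *Let $P_0$ be a $\Delta$-mixing HMM. There is a constant $C$, depending only on $\Delta$, such that the following hold for any selection $\hat S$ based on $n$ subjects.*

*(a) If $\hat S$ has FDR at most $q$ throughout $\mathcal P(0,0)$, then for every $\beta$ with at most $n$ non-zero entries,*

$$\mathbb P_\beta[\hat S\ne\emptyset]\le2q+C\Big(n\sum_j\beta_j^4\Big)^{1/2}.$$

*(b) If $\hat S$ has family-wise error rate at most $\alpha$ throughout $\mathcal P(0,0)$, then for every $\beta$ and $j$,*

$$\mathbb P_\beta[j\in\hat S]\le\alpha+C\sqrt n\,\beta_j^2.$$

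We construct stratified populations that imitate $\mathbb P_\beta$. Write $\mathbb E_0$ for expectation over haplotypes drawn independently from $P_0$, and $\varphi$ for the standard normal density. Put

$$\bar X=X-\mathbb E_0X,\qquad\kappa(\eta)=\log\mathbb E_0e^{\eta^\top\bar X}.$$

For $\gamma\in\mathbb R^p$, define the population $\mathbb Q_\gamma\in\mathcal P(0,0)$ as follows. The stratum $U$ is real, with density $\varphi(u)e^{\kappa(u\gamma)}/Z_\gamma$, where $Z_\gamma$ is the normalizing constant. The haplotypes follow (4) with $\eta(U)=U\gamma$. The trait is

$$Y=U+(\beta-\gamma)^\top X+\gamma^\top\mathbb E_0X.$$

In particular, SNP $j$ is null whenever $\gamma_j=\beta_j$.

The joint density of the stratum and the haplotypes is $\varphi(u)e^{u\gamma^\top\bar x}P_0(h^a)P_0(h^b)/Z_\gamma$. Given the haplotypes, it follows that $U\sim\mathcal N(\gamma^\top\bar X,1)$, and so $Y\sim\mathcal N(\beta^\top X,1)$. The regression of the trait on the entire genome is therefore exactly the same as under $\mathbb P_\beta$. Only the law of the haplotypes differs, and the likelihood ratio of one observation is

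$$L_\gamma(X)=e^{(\gamma^\top\bar X)^2/2}/Z_\gamma=L_{-\gamma}(X). \tag{11}$$

The next lemma, proved in Appendix C, shows that this difference is hard to detect.

**Lemma 2.** *Let $P_0$ be $\Delta$-mixing, and let $\beta$ have at most $n$ non-zero entries. Let $\gamma_j=\sigma_j\beta_j$, with independent uniform signs $\sigma_j$. Then, for $C$ depending only on $\Delta$,*

$$\mathbb E_0\Big|\,\mathbb E_\sigma\prod_{i=1}^nL_\gamma(X^{(i)})-1\Big|\le C\Big(n\sum_j\beta_j^4\Big)^{1/2}.$$

*Proof of Theorem 4.* Take $\gamma_j=\sigma_j\beta_j$. Every SNP is null under at least one of $\mathbb Q_\gamma$ and $\mathbb Q_{-\gamma}$. The two false discovery proportions of a non-empty selection therefore add up to at least one. By (11), the data have the same law under both populations, so $\mathbb Q_\gamma[\hat S\ne\emptyset]\le2q$. Averaging over $\sigma$ and applying Lemma 2 proves (a).

For (b), let $\gamma_j=\beta_j$ and let the other entries of $\gamma$ vanish. Then $j$ is null, so $\mathbb Q_\gamma[j\in\hat S]\le\alpha$. Apply Lemma 2 with this vector in place of $\beta$. By (11), the average over signs has no effect, and the claim follows. ∎

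### 5.2 A sharp threshold

Consider a sequence of benchmarks with $n\to\infty$ and arbitrary $p$. Fix $\Delta,\theta_0,c_0>0$, $\alpha\in(0,1)$ and $0\le q'<q<1$. We assume the following.

- The HMM $P_0$ is $\Delta$-mixing, with emission probabilities in $[\theta_0,1-\theta_0]$.
- The vector $\beta$ has support $S$ of size $1\le s_0\le n$, its non-zero entries are $\pm\beta_0$, and $s_0\beta_0^2=O(1)$.

Call a list $A$ *accurate* if $|A|\ge c_0s_0$ and $|A\setminus S|\le q'|A|$. We run Algorithm 1 with $d=0$ and $\psi(y)=\operatorname{sign}(y-y_0)$, where $|y_0-\mathbb EY|\le1$.

**Corollary 1 (The threshold $(ns_0)^{-1/4}$).** *In this setting, the following hold under $\mathbb P_\beta$.*

*(a) If $ns_0\beta_0^4\to0$, any procedure with FDR at most $q$ throughout $\mathcal P(0,0)$ makes a discovery with probability at most $2q+o(1)$, even if it is given $S$ as its candidate list.*

*(b) If $ns_0\beta_0^4\to\infty$, there is a sequence $n'=o(n)$ with the following property. For every fixed $m$, Algorithm 1 for $\mathcal P(m,0)$, applied to $n'$ subjects, returns all of $A$ with probability tending to one, uniformly over accurate lists.*

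*(c) If $s_0\beta_0^2$ is bounded away from zero and $s_0\log(2s_0)=o(n)$, the conclusion of (b) also holds for the class $\mathcal P(m,\epsilon_m)$ of Proposition 1, for every sufficiently large fixed $m$.*

*Proof.* Part (a) follows from Theorem 4.

For the rest, we first bound $\mu_j$ for $j\in S$. Let $\Psi(z)=\mathbb E\operatorname{sign}(z+\mathcal N(0,1))$, so that $\Psi'=2\varphi$, and put $T=\beta^\top X-\beta_jH^a_j-y_0$. Under $\mathbb P_\beta$, a non-zero $D^a_j$ is a fair sign given $\mathcal F^a_j$. By symmetry between the haplotypes,

$$\mu_j=\tfrac12\mathbb E\big[\,|D^a_j|\,\{\Psi(T+\beta_j)-\Psi(T)\}\big].$$

The expression in braces has the sign of $\beta_j$. By (13) in Appendix A, $\operatorname{Var}(\beta^\top X)\le Cs_0\beta_0^2=O(1)$, so $|T|$ is bounded by a constant with probability at least $1/2$. Also $\mathbb P[D^a_j\ne0\mid H^a,H^b]\ge\theta_0$, because the knockoff allele is drawn from an emission distribution. Hence $|\mu_j|\ge c_1\beta_0$ for a constant $c_1>0$.

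An accurate list satisfies $c_0s_0\le|A|\le s_0/(1-q')$. Theorem 3, with $\omega=c_1\beta_0$ and $\rho_j=\lambda=0$, gives

$$B(A)\le q'|A|+\min(\xi_1,\xi_2)/\omega^2.$$

For (b), choose $n'=o(n)$ with $n's_0\beta_0^4\to\infty$. Then $n'/s_0\to\infty$, and

$$\mathbb E[\xi_1]/\omega^2\le Cs_0(n's_0\beta_0^4)^{-1/2}=o(s_0).$$

For (c), choose $n'=o(n)$ with $s_0\log(2s_0)=o(n')$. Along any sequence of accurate lists, $\xi_2/\omega^2\le Cs_0(w\epsilon_m+o_P(1))$, with $C$ independent of $m$. Moreover, $w\epsilon_m\to0$ as $m\to\infty$. In both cases, $B(A)\le q|A|$ with probability tending to one. ∎

The remaining $n-n'$ subjects can be used to find $A$ and $y_0$ by any method. For example, if $n\beta_0^2/\log(2p)\to\infty$, selecting the SNPs with $|\hat\mu_j|\ge c_1\beta_0/2$ recovers $S$ with probability tending to one, by Hoeffding's inequality.

Conditioning on the latent paths shows that $\operatorname{Var}(\beta^\top X)\ge2\theta_0(1-\theta_0)s_0\beta_0^2$. The heritability is therefore of order $s_0\beta_0^2$, and the threshold lies where it has order $\sqrt{s_0/n}$. In particular, part (b) applies whenever the heritability is bounded away from zero and $s_0=o(n)$.

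## 6 Discussion

We have shown that the two haplotypes of an individual can protect a GWAS against unobserved strata, under random mating within strata and condition (3). Knockoffs remain useful when they are not exchangeable, because their correlations measure the confounding. Several limitations and questions remain.

- **Mating and sampling.** Assumption (1) concerns the sampled population. It can fail after ascertainment on the trait, as in case-control studies, or when the two parents come from different strata. Related subjects are also excluded.
- **Meaning of a discovery.** Hypothesis (2) removes associations explained by $U$. A SNP can still be non-null because it tags an untyped variant, or because it acts through the parents; see [24].
- **Range of linkage disequilibrium.** The values $m$ and $\epsilon$ must be supplied and are not tested. The factor $2^m$ is costly for dense, slowly mixing markers. We have not optimized constants or evaluated the procedure on data.
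- **Power under strong structure.** The threshold is shown to be sharp at homogeneous benchmarks. For stratified populations, Theorem 3 gives sufficient conditions for power, which we do not claim are necessary.
- **Feature importance measures.** Validity holds for all traits, but a SNP that acts only through interactions may have $\mu_j=0$. Extending (6) to scores that differ across SNPs would help to detect such variants.

## References

[1] M. Sesia, C. Sabatti, E. J. Candès. Gene hunting with knockoffs for hidden Markov models. arXiv:1706.04677, 2017.

[2] M. Sesia, C. Sabatti, E. J. Candès. Rejoinder: "Gene hunting with hidden Markov model knockoffs". *Biometrika* 106, 2019.

[3] E. J. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.

[4] A. L. Price et al. Principal components analysis corrects for stratification in genome-wide association studies. *Nat. Genet.* 38, 2006.

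[5] R. S. Spielman, R. E. McGinnis, W. J. Ewens. Transmission test for linkage disequilibrium. *Am. J. Hum. Genet.* 52, 1993.

[6] S. Bates, M. Sesia, C. Sabatti, E. J. Candès. Causal inference in genetic trio studies. *PNAS* 117, 2020.

[7] M. Sesia, S. Bates, E. J. Candès, J. Marchini, C. Sabatti. False discovery rate control in genome-wide association studies with population structure. *PNAS* 118, 2021.

[8] M. Song, W. Hao, J. D. Storey. Testing for genetic associations in arbitrarily structured populations. *Nat. Genet.* 47, 2015.

[9] R. F. Barber, E. J. Candès, R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.* 48, 2020.

[10] D. Huang, L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48, 2020.

[11] Y. Wang, D. M. Blei. The blessings of multiple causes. *J. Am. Stat. Assoc.* 114, 2019.

[12] A. D'Amour. On multi-cause approaches to causal inference with unobserved confounding. *AISTATS*, 2019.

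[13] W. Miao, W. Hu, E. L. Ogburn, X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Am. Stat. Assoc.* 118, 2023.

[14] J. Zheng, A. D'Amour, A. Franks. Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.

[15] S. Wahlund. Zusammensetzung von Populationen und Korrelationserscheinungen vom Standpunkt der Vererbungslehre aus betrachtet. *Hereditas* 11, 1928.

[16] B. Devlin, K. Roeder. Genomic control for association studies. *Biometrics* 55, 1999.

[17] L. Yengo et al. Imprint of assortative mating on the human genome. *Nat. Hum. Behav.* 2, 2018.

[18] J. J. Goeman, A. Solari. Multiple testing for exploratory research. *Statist. Sci.* 26, 2011.

[19] Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41, 2013.

[20] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

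[21] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 1981.

[22] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[23] P. Scheet, M. Stephens. A fast and flexible statistical model for large-scale population genotype data. *Am. J. Hum. Genet.* 78, 2006.

[24] C. Veller, G. M. Coop. Interpreting population- and family-based genome-wide association studies in the presence of confounding. *PLoS Biol.* 22, 2024.

## Appendices

### A Consequences of mixing

For positive vectors, let $d_H(x,y)=\log\max_{k,l}\{x_ky_l/(y_kx_l)\}$. Birkhoff's theorem [21, Chapter 3] states that a positive matrix $Q$ with cross-ratios at most $e^\Delta$ satisfies

$$d_H(Qx,Qy)\le\min\{\Delta,\ \tau\,d_H(x,y)\}.$$

Positive diagonal matrices preserve $d_H$.

For $j<k$, consider a product $T=Q_{j+1}E_{j+1}\cdots E_{k-1}Q_k$ of $k-j$ such matrices, separated by positive diagonal matrices $E_l$. Then $d_H(Tz,Tz')\le\Delta\tau^{k-j-1}$ for positive $z,z'$. If $u$ is non-negative and non-zero, $u^\top x/u^\top y$ lies between the smallest and largest of the ratios $x_l/y_l$. Consequently, for two such vectors $u,u'$,

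$$\left|\log\frac{(u^\top Tz)(u'^\top Tz')}{(u^\top Tz')(u'^\top Tz)}\right|\le\Delta\tau^{k-j-1}. \tag{12}$$

*Proof of Proposition 1.* Let $P$ be a $\Delta$-mixing HMM, and fix all alleles except those at $j<k$. The forward-backward factorization gives $P(h)=u_{h_j}^\top Tz_{h_k}$, where the $E_l$ contain the emission probabilities. By (12), $|\partial_j\partial_k\log P|\le\Delta\tau^{k-j-1}$. Applying this to $P_U$ and $P_0$ gives $J_{jk}\le2\Delta\tau^{|k-j|-1}$. Summing over $|k-j|>m$ proves the claim. ∎

We also need a bound on the derivatives of the function $\kappa$ of Section 5.1. From here on, constants in this appendix depend only on $\Delta$.

**Lemma 3.** *Let $P_0$ be $\Delta$-mixing and $r\in\{2,3,4\}$. For every $\eta$, the entry of $\nabla^r\kappa(\eta)$ with indices $j_1\le\dots\le j_r$ is at most $C\tau^{(j_r-j_1)/3}$ in absolute value. Consequently, if $|u^{(i)}_j|\le|\beta_j|$ for all $i,j$, then*

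$$\big|\nabla^r\kappa(\eta)[u^{(1)},\dots,u^{(r)}]\big|\le C\sum_j|\beta_j|^r. \tag{13}$$

*Proof.* The entry is twice the joint cumulant of $H_{j_1},\dots,H_{j_r}$ under the tilted law $P\propto P_0e^{\eta^\top h}$. For $j<k$, the probability $P(y,y')$ that $H_{1:j}=y$ and $H_{k:p}=y'$ has the form $u_y^\top Tz_{y'}$, since summing out the intermediate alleles only changes the diagonal matrices. Put $\zeta=\Delta\tau^{k-j-1}$. By (12),

$$P(y,y')P(\bar y,\bar y')\ge e^{-\zeta}P(y,\bar y')P(\bar y,y').$$

Summing over $\bar y,\bar y'$ gives $P(y,y')\ge e^{-\zeta}P(y)P(y')$. The law of the two blocks is thus within $\zeta$ of the product of its marginals in total variation.

If $j_1<j_r$, choose $j<k$ to be consecutive among the indices, with $k-j\ge(j_r-j_1)/3$. The cumulant is a fixed polynomial in moments bounded by one, and it vanishes when the two blocks are independent. It is therefore at most $C\zeta$ in absolute value. If $j_1=j_r$, it is bounded by a constant. This proves the first claim.

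For (13), use $\prod_i|\beta_{j_i}|\le r^{-1}\sum_i|\beta_{j_i}|^r$ and sum the geometric bound over the other $r-1$ indices. ∎

### B Proof of Theorem 3

Set $\xi_i=(r_i+\|\hat\mu-\mu\|)^2$. If $N$ is compatible, then $\|\mu_N\|^2\le\xi_1$, and $\|(\mu-Vx)_N\|^2\le\xi_2$ for some $x$. A vector with squared norm at most $\xi$ has at most $\xi/\omega^2$ entries of absolute value $\omega$ or more. This proves both bounds on $B(R)$.

In the notation of the proof of Theorem 1, $\sum_\nu|z_\nu|\le\mathbb E[|\delta^a_j|\mid U]$, so $F_j\le\rho_j$. By convexity, we also have $\Lambda_{jj}\le\rho_j$.

*(a)* Let $I_j=\mathbf 1\{N^a_j=N^b_j\}$, and take $|j-k|>m$. Since $\epsilon=0$, none of $I_j$, $I_k$, $\delta^c_j$, $\delta^c_k$ depends on the four signs at sites $j$ and $k$. Four applications of Lemma 1 give

$$|\mathbb E[G_jG_k]|=\big|\mathbb E[\delta^a_j\delta^b_j\delta^a_k\delta^b_kI_jI_k]\big|\le\mathbb E|\delta^a_j\delta^b_j|\le\rho_j.$$

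There are at most $ws$ other ordered pairs in $A$, and each contributes at most one. Thus

$$\mathbb E\Big[\Big(\sum_{j\in A}G_j\Big)^2\Big]\le ws+s\sum_{j\in A}\rho_j\le(w+1)s.$$

It follows that

$$\mathbb E\Big|\sum_{j\in A}\hat F_j\Big|\le\sum_{j\in A}\rho_j+\sqrt{(w+1)s/n},\qquad\mathbb E[\hat\sigma]\le\sqrt{(w+1)s}.$$

Finally, $\mathbb E\|\hat\mu-\mu\|^2\le s/n\le\sqrt{s/n}$. Substituting in the definition of $r_1$ proves (a).

*(b)* Let $\rho=\max_{j\in A}\rho_j\le1$ and $\Sigma=\mathbb E[DD^\top]$. By (8) and (9),

$$\|\Pi\Gamma\Pi\|\le\lambda+w\rho+\epsilon/8,\qquad\|\Pi\Sigma\Pi\|\le\|\Pi\Gamma\Pi\|+w=O(1).$$

For i.i.d. vectors in $\mathbb R^s$ with squared norm at most $s$, second-moment matrix $M$ and empirical second-moment matrix $\hat M$, the matrix Bernstein inequality [22, Section 1.6] gives

$$\mathbb E\|\hat M-M\|\le C\Big(\sqrt{\|M\|\,s\log(2s)/n}+s\log(2s)/n\Big).$$

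Applied to $\Pi D$, it yields $\|\Pi(\hat\Sigma-\Sigma)\Pi\|=o_P(1)$.

By Hoeffding's inequality and a union bound, all entries of $\hat\Sigma-\Sigma$ and all differences $\hat F_j-F_j$ are simultaneously $o_P(1)$. The band $|j-k|\le m$ has at most $w$ entries in each row, so $\|\Pi(\hat\Gamma-\Gamma)\Pi\|=o_P(1)$ as well. Since $st^2\to0$, the bracket in the definition of $r_2$ is at most

$$\lambda+w\rho+\epsilon/8+w\epsilon+w2^m\sqrt\rho+o_P(1)\le\lambda+2w(\epsilon+2^m\sqrt\rho)+o_P(1).$$

The remaining terms $2t\sqrt s$ and $\|\hat\mu-\mu\|$ are $o_P(1)$, which proves (b). ∎

### C Proof of Lemma 2

Write $M_r=\sum_j|\beta_j|^r$. Constants depend only on $\Delta$. The left-hand side of the lemma is at most two, so we may assume that $nM_4$ is smaller than a suitable constant. By the Cauchy–Schwarz inequality, $M_2^2\le nM_4$, so $M_2$ is small too, and $M_3^2\le M_2M_4\le M_4$.

We have $\kappa(0)=0$ and $\nabla\kappa(0)=0$. Jensen's inequality, Taylor's theorem and (13) give

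$$0\le\kappa(u\gamma)\le CM_2u^2,\qquad|\kappa(u\gamma)-\kappa(-u\gamma)|\le CM_3|u|^3.$$

Hence $Z_\gamma\ge1$, and under $\mathbb Q_\gamma$ the density of $U$ is at most $\varphi(u)e^{CM_2u^2}$. Pairing $u$ with $-u$ gives

$$|\mathbb EU|\le\int_0^\infty u\,\varphi(u)\,\big|e^{\kappa(u\gamma)}-e^{\kappa(-u\gamma)}\big|\,du\le CM_3. \tag{14}$$

Fix two sign vectors $\sigma,\sigma'$, with corresponding $\gamma,\gamma'$. Let $U,U'$ be independent strata drawn from $\mathbb Q_\gamma,\mathbb Q_{\gamma'}$. Since $L_\gamma(X)=Z_\gamma^{-1}\int\varphi(u)e^{u\gamma^\top\bar X}du$,

$$\mathbb E_0[L_\gamma L_{\gamma'}]=\mathbb E\,e^\Phi,\qquad\Phi=\kappa(U\gamma+U'\gamma')-\kappa(U\gamma)-\kappa(U'\gamma').$$

Put $\bar U=1+|U|+|U'|$, $\kappa_r=\nabla^r\kappa(0)$ and $W=\kappa_2[\gamma,\gamma']$. By (13), $|W|\le CM_2$ and $|\Phi|\le CM_2\bar U^2$. A third-order expansion gives

$$\Phi=UU'W+\tfrac12U^2U'\,\kappa_3[\gamma,\gamma,\gamma']+\tfrac12UU'^2\,\kappa_3[\gamma,\gamma',\gamma']+\mathcal R.$$

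Here both cubic coefficients are at most $CM_3$ in absolute value, and $|\mathcal R|\le CM_4\bar U^4$.

Because $M_2$ is small, $\mathbb E[\bar U^8e^{CM_2\bar U^2}]$ is bounded by a constant. Using independence and (14), we obtain

$$|\mathbb E\Phi|\le C(M_3^2+M_4),\qquad\mathbb E[\Phi^2e^{|\Phi|}]\le C(W^2+M_3^2+M_4^2).$$

The inequality $e^x\le1+x+x^2e^{|x|}$ now yields

$$\mathbb E_0[L_\gamma L_{\gamma'}]\le1+C(W^2+M_4). \tag{15}$$

Finally, let $\sigma,\sigma'$ be independent and uniform. Given $\sigma'$, the variable $W$ is a weighted sum of independent signs. By Lemma 3 and the Cauchy–Schwarz inequality, its squared weights sum to at most

$$\sum_j\beta_j^2\Big(\sum_k|(\kappa_2)_{jk}|\,|\beta_k|\Big)^2\le C\sum_{j,k}|(\kappa_2)_{jk}|\,\beta_j^2\beta_k^2\le CM_4.$$

A sum of this kind with variance at most $v$ satisfies $\mathbb Ee^{xW^2}\le(1-2xv)^{-1/2}$ for $0\le2xv<1$. By (15),

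$$\mathbb E_0\Big[\Big(\mathbb E_\sigma\prod_{i=1}^nL_\gamma(X^{(i)})\Big)^2\Big]=\mathbb E_{\sigma,\sigma'}\big[(\mathbb E_0[L_\gamma L_{\gamma'}])^n\big]\le\frac{e^{CnM_4}}{\sqrt{1-CnM_4}}\le1+C'nM_4.$$

The averaged likelihood ratio has mean one, so its variance is at most $C'nM_4$. The Cauchy–Schwarz inequality completes the proof. ∎
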